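\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}{Example}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\nuc}[1]{\|#1\|_{\mathrm{nuc}}}
\newcommand{\xs}{x_\star}
\newcommand{\ys}{y_\star}
\newcommand{\Xs}{X_\star}
\newcommand{\Ys}{Y_\star}
\newcommand{\rs}{r_\star}
\newcommand{\Fc}{\mathcal{F}^c}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{$k$FW one atom at a time:\\ A short proof of finite and linear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$FW algorithm of Ding, Fan, and Udell strengthens Frank-Wolfe by
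searching over the $k$ best directions at once. Under strict complementarity
and quadratic growth, it terminates on polytopes and group norm balls, and it
converges linearly on spectrahedra and nuclear norm balls. This note gives a
short, self-contained proof of both guarantees. The idea is to decompose the
solution into atoms and treat each atom separately. Finite termination then
follows from the pigeonhole principle. Linear convergence follows from one
rank-one computation that covers both matrix sets and needs only Pythagoras and
Cauchy--Schwarz. We use no dilation, block-matrix inequality, or formula for a
normal cone. The proof halves the bound for finite termination. It recovers the
original burn-in time and linear rate, subject to a cap on the rate that the
original statement omits.
\end{abstract}

\section{Introduction}
The problem studied in this note is
\begin{equation}\label{eq:problem}
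\begin{array}{ll}
\mbox{minimize} & f(x)\\
\mbox{subject to} & x\in\Omega.
\end{array}
\end{equation}
Here $f$ is a convex function on a Euclidean space $\mathbf E$, with
$L_f$-Lipschitz gradient. The set $\Omega\subseteq\mathbf E$ has diameter $D$
and is a polytope, a unit group norm ball, the spectrahedron, or the unit
nuclear norm ball. We assume that the solution $\xs$ is unique.

\paragraph{Frank-Wolfe and $k$FW.}
An iteration of Frank-Wolfe (FW) \cite{FW56} finds the best extreme point for
the linearized objective and moves toward it. The variant $k$FW \cite{DFU20}
finds the $k$ best directions, and then minimizes $f$ over a small convex set
built from them and the current iterate. The main result of
\cite[Theorems 7 and 10]{DFU20} is that this removes the slow
$\mathcal O(1/t)$ tail of FW on regular problems, once $k$ reaches the sparsity
of $\xs$.

\paragraph{Where the difficulty lies.}
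Each guarantee requires a point that is available to the search and is a good
substitute for $\xs$. For matrices, $\xs$ itself is usually unavailable,
because the singular subspaces of the gradient keep moving. The existing proof
constructs a substitute on the spectrahedron by a block decomposition
\cite{DFXY20}, and carries it to the nuclear norm ball by a dilation. It also
computes the normal cone of each of the four sets, in order to locate a gap in
the gradient at $\xs$.

\paragraph{The key observation: one atom suffices.}
The property required of a substitute is preserved by convex combinations. So
it is enough to find a substitute for a single rank-one atom, and there is an
obvious rule:
\begin{center}
\emph{Keep the part of the atom that the oracle sees,\\
and give the missing weight $\epsilon$ to the FW direction.}
\end{center}
This moves the atom by exactly $\sqrt{2\epsilon}$. It improves the linearized
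objective by at least $\epsilon$ times the gap between the best direction and
the first one that the oracle omits. The same gap governs all four sets.
Table~\ref{tab:compare} shows what this replaces. The argument also repairs a
faulty step in the existing proof for the nuclear norm ball
(Section~\ref{sec:limits}).

\begin{table}[ht]
\centering\small
\caption{Ingredients of the existing proof and of ours. Both also use the
$\mathcal O(1/t)$ rate of FW and Weyl's inequality.}\label{tab:compare}
\begin{tabular}{p{3.1cm}p{6.6cm}p{5cm}}
\toprule
Step & In \cite{DFU20,DFXY20} & Here\\
\midrule
Positive gap & Four normal cones and their relative interiors
 & One test vector and a count\\
Finite termination & One proof for polytopes, another for groups
 & One pigeonhole argument\\
Spectrahedron & Block decomposition, Schur complement, von Neumann's trace
 inequality & One rank-one computation\\
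Nuclear norm ball & Dilation, the spectrahedron lemma, a comparison of
 Frobenius norms & The same computation\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Paper organization.}
Section~\ref{sec:oracles} describes the oracles in a common notation.
Section~\ref{sec:theory} states the conditions and proves the guarantees.
Section~\ref{sec:discussion} discusses related work. One short lemma is proved
in Appendix~\ref{app:gap}.

\paragraph{Notation.}
The norm $\norm{\cdot}$ is Euclidean, so it is the Frobenius norm on matrices,
and $\nuc{\cdot}$ is the nuclear norm. For the iterates $x_0,x_1,\dots$ we write
\[
h_t=f(x_t)-f(\xs),\qquad y_t=-\nabla f(x_t),\qquad \ys=-\nabla f(\xs).
\]
We use capital letters when these objects are matrices. The index $t$ is always
an integer.

\section{Subproblem oracles for the four constraint sets}\label{sec:oracles}
Given $y\in\mathbf E$, the $k$ linear optimization oracle ($k$LOO) ranks
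directions by their \emph{scores} $s_1(y)\ge s_2(y)\ge\cdots$, breaking ties
arbitrarily. The best $k$ directions determine a compact convex set
$C(y)\subseteq\Omega$.

\paragraph{Polytope and group norm ball.}
A \emph{block} of a polytope is a single vertex. The group norm ball is the set
where $\sum_g\norm{x_g}_\circ\le1$; here the groups $g$ partition the
coordinates and $\norm{\cdot}_\circ$ is any base norm. A block of this ball
consists of its points supported on one group. In both cases $\Omega$ is the
convex hull of its blocks. The score of a block $B$ is
$\max_{b\in B}\ip{y}{b}$, and $C(y)$ is the convex hull of the $k$ best blocks.

\paragraph{Spectrahedron.}
Here $\Omega=\{X\succeq0:\tr X=1\}$, and the scores are the eigenvalues of $Y$.
If $V=[v_1,\dots,v_k]$ holds the top $k$ orthonormal eigenvectors, then
$C(Y)=\{VSV^\top:S\succeq0,\ \tr S=1\}$.

\paragraph{Nuclear norm ball.}
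Here $\Omega=\{X\in\mathbb R^{n_1\times n_2}:\nuc{X}\le1\}$ and
$k\le\min(n_1,n_2)$. The scores are the singular values of $Y$, followed by a
zero. If $U=[u_1,\dots,u_k]$ and $V=[v_1,\dots,v_k]$ hold the top $k$ left and
right singular vectors, then $C(Y)=\{USV^\top:\nuc{S}\le1\}$.

\paragraph{The iteration.}
Starting from $x_0\in\Omega$, $k$FW applies $k$LOO and then the $k$ direction
search ($k$DS):
\begin{equation}\label{eq:kfw}
x_{t+1}\in\argmin\bigl\{f(x):\ x=(1-\xi)x_t+\xi w,\ \ \xi\in[0,1],\ \
w\in C(y_t)\bigr\}.
\end{equation}
We may assume that there are more than $k$ scores, since otherwise
$C(y)=\Omega$ and $x_1=\xs$. Define the \emph{oracle gap}
\[
\Delta(y)=s_1(y)-s_{k+1}(y)\ge0.
\]
For all four sets, $s_1(y)=\max_{x\in\Omega}\ip{y}{x}$, and the maximum is
attained in $C(y)$. In particular, optimality of $\xs$ means that
$\ip{\ys}{\xs}=s_1(\ys)$.

\section{Theoretical guarantees}\label{sec:theory}
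\subsection{Analytical conditions}
The following definitions are those of \cite[Section 3.1]{DFU20}.

\begin{defn}[Sparsity and complementary set]
For a polytope, $\rs$ counts the vertices of the smallest face containing
$\xs$, and $\Fc$ is the convex hull of the other vertices. For a group norm
ball, $\rs$ counts the groups on which $\xs$ is nonzero, and $\Fc$ consists of
the points of $\Omega$ that vanish on those groups. For the matrix sets, $\rs$
is the rank of $\Xs$, and $\Fc=\{X\in\Omega:\range(X)\perp\range(\Xs)\}$.
\end{defn}

\begin{defn}[Strict complementarity]
Strict complementarity holds if $\xs\in\partial\Omega$ and $\ys$ lies in the
relative interior of the normal cone
$N=\{y:\ip{y}{\xs-x}\ge0\mbox{ for all }x\in\Omega\}$. It is measured by
\[
\delta=\min_{u\in\Fc}\ip{\ys}{\xs-u}.
\]
\end{defn}

\begin{defn}[Quadratic growth]
Quadratic growth holds with parameter $\gamma>0$ if
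$f(x)-f(\xs)\ge\gamma\norm{x-\xs}^2$ on $\Omega$.
\end{defn}

Strict complementarity and the choice of $k$ enter the analysis only through
the next lemma, which is proved in Appendix~\ref{app:gap}.

\begin{lem}\label{lem:gap}
If strict complementarity holds and $k\ge\rs$, then $0<\delta\le\Delta(\ys)$.
\end{lem}

\subsection{Guarantees for $k$FW}
Convexity gives $\ip{y_t}{\xs-x_t}\ge h_t$. Together with \eqref{eq:kfw} and
smoothness, this shows that for all $w\in C(y_t)$ and $\xi\in[0,1]$,
\begin{equation}\label{eq:descent}
h_{t+1}\le(1-\xi)h_t-\xi\ip{y_t}{w-\xs}+\frac{L_f\xi^2}{2}\norm{w-x_t}^2 .
\end{equation}
We first recall the classical rate \cite{Jag13}, which controls the initial
phase.

\begin{thm}\label{thm:sublinear}
For all $t\ge1$ we have $h_t\le 2L_fD^2/(t+2)$. Under quadratic growth,
therefore,
\begin{equation}\label{eq:grad}
\norm{y_t-\ys}^2\le L_f^2\norm{x_t-\xs}^2\le\frac{2L_f^3D^2}{\gamma(t+2)}.
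\end{equation}
\end{thm}
\begin{proof}
In \eqref{eq:descent}, take $\xi=2/(t+2)$ and let $w$ maximize
$\ip{y_t}{\cdot}$ over $\Omega$, so that $\ip{y_t}{w-\xs}\ge0$. For $t=0$ this
gives $h_1\le L_fD^2/2$. Inductively,
$h_{t+1}\le2L_fD^2(t+1)/(t+2)^2\le2L_fD^2/(t+3)$.
\end{proof}

The next theorem is \cite[Theorem 7]{DFU20}, which has $T$ in place of $T/2$.

\begin{thm}[Finite convergence]\label{thm:finite}
Let $\Omega$ be a polytope or a unit group norm ball. Assume strict
complementarity, quadratic growth, and $k\ge\rs$. Then $\delta>0$, and
$x_{t+1}=\xs$ for every $t\ge T/2$, where
\[
T=\frac{4L_f^3D^4}{\gamma\delta^2}.
\]
\end{thm}
\begin{proof}
For $t\ge T/2$, inequality \eqref{eq:grad} and Lemma~\ref{lem:gap} give
\begin{equation}\label{eq:close}
D\norm{y_t-\ys}<\delta\le\Delta(\ys).
\end{equation}
Write $\xs$ as a convex combination, with positive weights, of points $a$ taken
from blocks. Since $\xs$ maximizes $\ip{\ys}{\cdot}$ over $\Omega$, every such
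$a$ satisfies $\ip{\ys}{a}=s_1(\ys)$.

Suppose that $k$LOO at $y_t$ does not select the block $A$ of one of these
points $a$. Then $A$ and the selected blocks are $k+1$ distinct blocks, so one
of them, $B$, has $\ys$-score at most $s_{k+1}(\ys)$. The $\ys$-score of $A$ is
$s_1(\ys)>s_{k+1}(\ys)$, so $B$ is a selected block. Let $b\in B$ attain its
$y_t$-score. Then
\[
\ip{\ys}{a-b}\ge\Delta(\ys)\qquad\mbox{and}\qquad\ip{y_t}{a-b}\le0.
\]
Subtracting gives $\Delta(\ys)\le D\norm{y_t-\ys}$, contrary to
\eqref{eq:close}. Hence every $a$ lies in $C(y_t)$. So does $\xs$, and $k$DS
returns it.
\end{proof}

We turn to \cite[Theorem 10]{DFU20}. The entry $\frac12$ below is not printed
there. Section~\ref{sec:limits} shows that it is inactive when $\rs\ge2$, and
that the statement is false without a cap of this kind.

\begin{thm}[Linear convergence]\label{thm:linear}
Let $\Omega$ be the spectrahedron or the unit nuclear norm ball. Assume strict
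complementarity, quadratic growth, and $k\ge\rs$. Then $\delta>0$, and for
every $t\ge 72L_f^3/(\gamma\delta^2)$,
\[
h_{t+1}\le(1-\rho)h_t,\qquad
\rho=\min\Bigl\{\frac{\gamma}{4L_f},\ \frac{\delta}{12L_f},\ \frac12\Bigr\}.
\]
\end{thm}

The substitute for $\Xs$ comes from the following lemma.

\begin{lem}\label{lem:atom}
Let $\Omega$ be either matrix set. For every $Y\in\mathbf E$ and $X\in\Omega$,
some $W\in C(Y)$ satisfies
\begin{equation}\label{eq:atom}
\ip{Y}{W-X}\ge\frac{\Delta(Y)}{2}\norm{W-X}^2.
\end{equation}
\end{lem}
\begin{proof}
The pairs $(X,W)\in\Omega\times C(Y)$ that satisfy \eqref{eq:atom} form a
convex set. So we may assume $X=uv^\top$ for unit vectors $u,v$, with $u=v$ on
the spectrahedron. On the spectrahedron we may also assume $Y\succeq0$, since
adding a multiple of $I$ to $Y$ affects neither $C(Y)$ nor \eqref{eq:atom}. The
eigendecomposition of $Y$ is then a singular value decomposition with $U=V$,
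and what follows applies to both sets.

Let $P=UU^\top$ and $Q=VV^\top$, and set
\[
A=PXQ,\qquad \epsilon=1-\norm{Pu}\,\norm{Qv},\qquad W=A+\epsilon\,u_1v_1^\top .
\]
As $A=(Pu)(Qv)^\top$, we have $\nuc{A}=\norm{A}=1-\epsilon$, and hence
$W\in C(Y)$. The matrix $X-A$ is orthogonal to both $A$ and $u_1v_1^\top$, so
Pythagoras gives
\[
\norm{W-X}^2=\epsilon^2+\norm{X-A}^2=\epsilon^2+1-(1-\epsilon)^2=2\epsilon .
\]
Next, $Y-PYQ=(I-P)Y(I-Q)$ has operator norm $s_{k+1}(Y)$. Thus
\[
\ip{Y}{X-A}=u^\top(Y-PYQ)v\le s_{k+1}(Y)\,\norm{(I-P)u}\,\norm{(I-Q)v}
\le s_{k+1}(Y)\,\epsilon .
\]
The last step is Cauchy--Schwarz in $\mathbb R^2$, which gives
$\norm{Pu}\norm{Qv}+\norm{(I-P)u}\norm{(I-Q)v}\le1$. Therefore
$\ip{Y}{W-X}=\epsilon s_1(Y)-\ip{Y}{X-A}\ge\epsilon\,\Delta(Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Lemma~\ref{lem:gap} gives $0<\delta\le\Delta(\Ys)$. Since $D\le2$, inequality
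\eqref{eq:grad} gives $\norm{Y_t-\Ys}\le\delta/3$. By Weyl's inequality
\cite{HJ13}, each ordered eigenvalue of a symmetric matrix, and each ordered
singular value of any matrix, is $1$-Lipschitz in $\norm{\cdot}$. Hence
$\Delta(Y_t)\ge\delta/3$, and Lemma~\ref{lem:atom} provides $W\in C(Y_t)$ with
\[
\ip{Y_t}{W-\Xs}\ge\frac\delta6\norm{W-\Xs}^2 .
\]
By quadratic growth, $\frac12\norm{W-X_t}^2\le\norm{W-\Xs}^2+h_t/\gamma$.
Substituting both bounds in \eqref{eq:descent}, we get
\[
h_{t+1}\le\Bigl(1-\xi+\frac{L_f\xi^2}{\gamma}\Bigr)h_t
+\xi\Bigl(L_f\xi-\frac\delta6\Bigr)\norm{W-\Xs}^2 .
\]
Take $\xi=2\rho\le1$. Then $L_f\xi\le\delta/6$ and $L_f\xi\le\gamma/2$, so the
right side is at most $(1-\xi/2)h_t$.
\end{proof}

\begin{rem}[Weaker hypotheses]\label{rem:weaker}
The proofs give more than was stated.
\begin{enumerate}
\item Suppose only that $\Delta(\ys)>0$, in place of strict complementarity and
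$k\ge\rs$. Then Theorems~\ref{thm:finite} and~\ref{thm:linear} hold with
$\delta$ replaced by $\Delta(\ys)$.
\item Finite convergence does not need quadratic growth. A convex function with
$L_f$-Lipschitz gradient on $\mathbf E$ satisfies
$f(x)-f(x')-\ip{\nabla f(x')}{x-x'}\ge\norm{\nabla f(x)-\nabla f(x')}^2/(2L_f)$
\cite[Theorem 2.1.5]{Nes04}. Taking $x'=\xs$ gives
$\norm{y_t-\ys}^2\le2L_fh_t$. So \eqref{eq:close} holds, and $x_{t+1}=\xs$, for
every $t\ge4L_f^2D^4/\delta^2$.
\item The same inequality shows that $\ys$ is common to all solutions, if there
are several. When quadratic growth is stated with the distance to the solution
set, both proofs apply with $\xs$ the solution nearest to $x_t$.
\end{enumerate}
\end{rem}

\subsection{Limitations of the original statements and their fixes}
\label{sec:limits}

\paragraph{The cap on the rate.}
The proof in \cite{DFU20} also uses the step
$\xi=\min\{\gamma/(2L_f),\delta/(6L_f)\}$, and so it needs this number to be at
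most one. That is exactly the range in which our cap is inactive. If $\rs\ge2$,
any rank-one atom $X$ in the singular value decomposition of $\Xs$ has
$X\ne\Xs$ and $\ip{\Ys}{X-\Xs}=0$. Smoothness then forces $\gamma\le L_f/2$, so
the cap is inactive. For $\rs=1$ the uncapped statement can fail.

\begin{exmp}
On the $2\times2$ spectrahedron, take $k=1$ and
$f(X)=\frac12\norm{X-25e_1e_1^\top}^2$. Then $L_f=1$, $\Xs=e_1e_1^\top$, and
strict complementarity holds with $\delta=24$. We may take $\gamma=12$, because
$f(X)-f(\Xs)\ge24(1-X_{11})\ge12\norm{X-\Xs}^2$. The burn-in time is less than
one, so the uncapped bound reads $h_2\le-h_1$ and forces $X_1=\Xs$. But if
$X_0$ is not diagonal, then $e_1$ is not an eigenvector of $Y_0$. The extreme
point $\Xs$ is then not on the first search segment, and $X_1\ne\Xs$.
\end{exmp}

\paragraph{The dilation step.}
To return from the dilated matrices, the last lemma of
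\cite[Appendix B.5]{DFU20} asserts that
\[
\norm{U_1S_1U_1^\top-U_2S_2U_2^\top}^2+\norm{V_1S_1V_1^\top-V_2S_2V_2^\top}^2
\ge2\norm{U_1S_1V_1^\top-U_2S_2V_2^\top}^2
\]
whenever $U_i,V_i$ have orthonormal columns and $S_i\succeq0$. For $1\times1$
matrices with $V_2=-1$ and all the others equal to $1$, this says $0\ge8$.
Lemma~\ref{lem:atom} avoids the step and gives the constant it was meant to
supply.

\paragraph{The sublinear constant.}
The burn-in times in \cite{DFU20} are derived from the bound $h_t\le L_fD^2/t$
(Theorem~6 there), which is attributed to the analysis in \cite{Jag13}. That
analysis gives $2L_fD^2/(t+2)$. We neither prove nor use the sharper constant.
As shown above, the classical one is enough for both burn-in times.

\section{Conclusion and discussion}\label{sec:discussion}
The fast convergence of $k$FW is controlled by one number, the oracle gap at
the solution, and it can be verified on one atom of the solution at a time.
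Near the solution, an atom of a polytope or group norm ball is captured
exactly. A rank-one atom is captured up to an error that the gap pays for.

\paragraph{Related work and comparison.}
The algorithm, the definitions, and Theorems~\ref{thm:finite}
and~\ref{thm:linear} are due to Ding, Fan, and Udell \cite{DFU20}. So is the
plan of waiting for the gradient to approach $\nabla f(\xs)$, which has
precedents in \cite{GM86,Gar19}.

The closest earlier proof is that of Ding, Fei, Xu, and Yang \cite{DFXY20}.
Their Lemma~5 is \eqref{eq:atom} on the spectrahedron, with a consecutive
eigengap in place of $\Delta$. They also compress $X$ and restore the lost
trace, and our passage from \eqref{eq:atom} to the contraction is theirs. Our
changes are to reduce to rank one first and to put all the lost weight on the
top direction. The first change turns their block-matrix estimate into an
identity and makes symmetry irrelevant, so no dilation is needed. The second
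yields the larger gap $s_1-s_{k+1}$. Garber \cite{Gar16} projects rank-one
terms one at a time for a different purpose. Ding and Grimmer \cite{DG20} prove
a dual counterpart of \eqref{eq:atom} for spectral bundle methods, using
eigenvector perturbation bounds.

The ideas behind Remark~\ref{rem:weaker} have precedents as well. It is noted
in \cite{DFXY20} that $k$ should cover the multiplicity of the extreme
eigenvalue. The gap $s_1-s_{k+1}$ and the bound $\norm{y_t-\ys}^2\le2L_fh_t$
are both used in \cite{Gar25}. When $\xs$ is a vertex, finite termination of FW
without quadratic growth is proved in \cite{Gar20}. The relative interior
argument in Appendix~\ref{app:gap} is standard in the study of constraint
identification; see \cite{BM94}.

Recent linearly convergent methods on the spectrahedron \cite{Gar26,QWZ26} use
different updates, so their results do not cover $k$FW. The analysis in
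\cite{QWZ26} quotes \cite[Lemma 5]{DFXY20}, which follows from
Lemma~\ref{lem:atom}.

\paragraph{Future work.}
Since \eqref{eq:atom} need only be checked on extreme points, the same approach
may extend to other atomic sets that have a natural $k$LOO.

\appendix
\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
\begin{proof}
To show $\delta>0$, we need just one vector $z\in N$ with $\ip{z}{\xs-u}>0$ for
all $u\in\Fc$.
\begin{itemize}
\item For a polytope, let $z$ expose the smallest face containing $\xs$.
\item For a group norm ball, let $z_g$ have dual norm one and satisfy
$\ip{z_g}{(\xs)_g}=\norm{(\xs)_g}_\circ$ when $(\xs)_g\ne0$. Let $z_g=0$
otherwise.
\item For the matrix sets, let $z=U_\star V_\star^\top$, where
$\Xs=U_\star\Sigma V_\star^\top$ is a compact singular value decomposition.
\end{itemize}
In the last two items, $\xs\in\partial\Omega$ gives $\ip{z}{\xs}=1=s_1(z)$, and
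$z$ is orthogonal to $\Fc$. So $z$ is as required. Since $\ys$ is in the
relative interior of the cone $N$, we have $\ys-\tau z\in N$ for some $\tau>0$.
Hence $\ip{\ys}{\xs-u}\ge\tau\ip{z}{\xs-u}>0$ on the compact set $\Fc$, and
$\delta>0$.

To show $\delta\le\Delta(\ys)$, it suffices to find $u\in\Fc$ with
$\ip{\ys}{u}\ge s_{k+1}(\ys)$. For a polytope or group norm ball, all but
$\rs\le k$ of the blocks lie in $\Fc$. So one of the $k+1$ best blocks does, and
we let $u$ attain its score. For the matrix sets, the span of the top $k+1$
eigenvectors (or left singular vectors) of $\Ys$ contains a unit vector $p$
orthogonal to $\range(\Xs)$, again because $\rs\le k$. Take $u=pp^\top$ on the
spectrahedron. On the nuclear norm ball take
$u=pp^\top\Ys/\norm{\Ys^\top p}$, or simply $u=0$ if $s_{k+1}(\Ys)=0$.
\end{proof}

\end{document}
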